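\documentclass{aastex63}
\usepackage{mathtools,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\nx}{N_{\rm I}}
\newcommand{\nt}{N_{\rm T}}
\newcommand{\nw}{N_{\rm W}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\cL}{\mathcal L}

\begin{document}
\title{Change point detection and image segmentation for time series of photon-starved images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
X-ray images are often binned so finely that most pixels are empty, and the edges of their sources do not follow the pixel grid. This paper studies the minimum description length (MDL) estimator of Xu et al.\ (2021), which finds the change points of a time series of multi-band Poisson images and segments the images between them. Its strong consistency was known for a fixed grid that contains all the true edges. We keep the estimator unchanged and let the number of pixels $\nx$ grow with the number of time bins $\nt$, the expected number of photons being proportional to $\nt$. For a class of images that includes those with smooth closed edges, we prove strong consistency whenever $\nt\log^{20}\nt\le\nx=o(\nt^2)$. The numbers of change points and regions are recovered exactly, although the total count per pixel tends to zero and the candidate regions may have any number, size and shape. This range is nearly exact: for a disc, consistency fails if $\nx=o(\nt/\log\nt)$ or if $\nx$ is not $o(\nt^2)$. For edges on the grid, we extend the known theorem from fixed $\nx$ to $\nx=o(\nt/\log\nt)$. In both cases the error in the change points is $O(\log\nt)$ almost surely and $O(1)$ in probability, against the earlier $o(\nt^{1/2})$.
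\end{abstract}

\section{Introduction}

High-energy telescopes record single photons, and a well resolved image of a faint source can have many more pixels than counts. To study how such a source varies, one must decide when its emission changed and which parts of the field should be analyzed together. Coarse pixels hold more counts but mix the two sides of an edge, while fine pixels preserve the edge and are mostly empty. Our goal is to find the resolutions at which both decisions can be made correctly.

The temporal problem has a large literature. Bayesian Blocks \citep{scargle} is a standard tool in astronomy, and the minimum description length (MDL) principle underlies the methods of \citet{dlr} and \citet{wong}. Consistency of MDL was established by \citet{dy}, and \citet{verzelen} found optimal detection and localization rates for changes in a mean. The closest work to ours is \citet{xu}, who introduced an MDL criterion for series of multi-band Poisson images. Their Theorem~3 gives strong consistency of the change points, regions and rates as the number of time bins $\nt$ grows. In it the grid is fixed and each true region is a union of pixels, so every pixel collects unboundedly many photons from a single region.

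For segmentation on a growing grid, \citet{al} showed that the MDL criterion of \citet{lee} recovers the number of regions with probability tending to one. They assume Gaussian noise of fixed variance and a bounded number of candidate regions, each containing a ball of fixed radius. Bounds on the error of the fitted image are known for related penalties \citep{demaret,fg}, but they do not exclude small spurious regions. \citet{padilla} treat partitions into rectangles. \citet{yu} bound the misclassified area nearly optimally when the partition is known to have two parts, and need a much stronger signal when the number is unknown. A method for segmenting photon lists directly is given by \citet{fan}.

Here we analyze the estimator of \citet{xu} when the grid is refined as the data accumulate. We show that it is strongly consistent for smooth edges when there are more pixels than photons, by a power of a logarithm, but far fewer than the square of the number of photons. We also show that it fails on either side of this range.

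The proof adapts several known ideas. Bounding noise by perimeter through dyadic squares comes from the theory of random matchings \citep{akt,ls}. The removal of small regions is modeled on elimination theorems for minimal partitions \citep{tc,leonardi}. Iteration over scales is classical for minimal surfaces, and was applied to curves in a random field by \citet{rw}. The additional difficulty here is that each of an unlimited number of regions has its own fitted rates, while the constants in the penalty cannot be enlarged.

\section{Methodology}

We describe the sky independently of the grid, recall the criterion, and then summarize the results. Table~\ref{tab} collects the main symbols.

\begin{deluxetable}{cl}
\tablecaption{Notation\label{tab}}
\tablehead{\colhead{Symbol}&\colhead{Meaning}}
\startdata
$n=\nt$ & number of frames (time bins of unit length)\\
$\nx=M^2$, $\nw$ & numbers of pixels and of bands\\
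$r=M^2/n$ & order of the number of pixels per photon\\
$K$, $\tau_k$, $J_k$ & true number of change points, their locations, and the true intervals\\
$f_k$, $\Gamma_k$ & true image on $J_k$ and its edge set\\
$G^{(k)}_h$, $\mu^{(k)}_h$ & regions of $f_k$ and their rate vectors, $1\le h\le m^{(k)}$\\
$B(R)$ & number of pixel edges that separate different regions of $R$\\
\enddata
\end{deluxetable}

\subsection{Modeling a Poisson Image Series}

The field of view is $\Omega=[0,1]^2$; a rectangular field would change only constants. It is divided into $M\times M$ pixels, where $M$ may depend on $n$. Fix $\nw$ and $0=\nu_0<\dots<\nu_{K+1}=1$, and put $\tau_k=\lfloor\nu_kn\rfloor$ and $J_k=(\tau_{k-1},\tau_k]$. In each frame of $J_k$, the photons of band $w$ form a Poisson process on $\Omega$ with intensity $f_{k,w}$. Frames and bands are independent, and only the pixel counts are observed. For almost sure statements, the frames of $J_k$ are the first $|J_k|$ terms of one infinite sequence for each $k$.

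The edge set $\Gamma_k$ is a finite union of compact embedded $C^1$ arcs, which meet one another and $\partial\Omega$ only at endpoints. The regions $G^{(k)}_h$ are the components of $(0,1)^2\setminus\Gamma_k$, and $f_k=\mu_h^{(k)}$ on $G^{(k)}_h$. We call an image \emph{aligned} if its edges lie on the lines of every grid used. The setting of \citet{xu} is that of aligned images and constant $M$.

A point $z\in\Omega$ is \emph{regular} for $f_k$ if the regions whose closures contain $z$ have pairwise different rate vectors and one of the following holds:
\begin{enumerate}
\item $z\notin\Gamma_k$;
\item $z\notin\partial\Omega$, and near $z$ the set $\Gamma_k$ is a single $C^1$ curve through $z$;
\item the arcs leave $z$ in pairwise different directions among left, right, up and down, none of them along $\partial\Omega$.
\end{enumerate}
Only finitely many points can fail to be regular. The image is \emph{regular} if none does. Any image whose edges are disjoint closed $C^1$ curves inside the field, nested or not, is regular. So is any image with horizontal and vertical edges in which regions that touch have different rates.

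\subsection{Model Selection Using MDL}

A \emph{segmentation} $R$ is any partition of the pixels into regions that are connected through shared pixel sides, as in region growing. A pixel edge is \emph{cut} if it separates two regions. For an interval $I$ of frames and an image $u:\Omega\to[0,\infty)^{\nw}$, the log-likelihood is
\[
\ell_I(u)=\sum_{\text{photons }(z,w)\text{ in }I}\log u_w(z)-|I|\int_\Omega\sum_wu_w .
\]
If $u$ is constant on pixels, this depends only on the counts. With $\beta=\log3$ and $|A|$ the number of pixels in $A$, put
\[
\pen_I(R)=\beta B(R)+\sum_{A\in R}\pi(A),\qquad \pi(A)=\log\nx+\frac{\nw}{2}\log(|I||A|).
\]
The \emph{fit} is any minimizer of
\begin{equation}\label{mdl}
K'\log n+\sum_{j=1}^{K'+1}\bigl[\pen_{I_j}(R_j)-\ell_{I_j}(u_j)\bigr].
\end{equation}
The minimum is over all divisions of the frames into intervals $I_1,\dots,I_{K'+1}$ longer than $\epsilon_\nu n$, all segmentations $R_j$, and all $u_j$ that are constant on the regions of $R_j$. Up to a term that is the same for all models, this is the criterion of \citet{xu}, and the constraint with a fixed $\epsilon_\nu>0$ is the one in their theorem. Our rates are per unit area and not per pixel.

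\subsection{Statistical Consistency}\label{sec:cons}

We say that the fit \emph{converges} if all of the following hold as $n\to\infty$:
\begin{itemize}
\item eventually $\hat K=K$ and $\hat m^{(k)}=m^{(k)}$ for every $k$;
\item $\hat\tau_k/n\to\nu_k$ for every $k$;
\item after relabeling, the area of $\hat R^{(k)}_h\triangle G^{(k)}_h$ tends to $0$ and $\hat\mu^{(k)}_h\to\mu^{(k)}_h$.
\end{itemize}
It is \emph{strongly consistent} if it converges almost surely. We distinguish a dense and a sparse regime:
\begin{align}
&\nx=o(\nt/\log\nt),\tag{D}\\
&\nt\log^{20}\nt\le\nx=o(\nt^2).\tag{S}
\end{align}

The main result, Theorem~\ref{main} in Appendix~\ref{app}, gives strong consistency for regular images under (S). It also gives strong consistency for aligned images under (D), for instance along grids obtained by repeatedly halving the pixels. The case of constant $M$ is the theorem of \citet{xu}. In both regimes $\hat\tau_k-\tau_k$ is $O(\log n)$ almost surely and bounded in probability, whereas their Theorem~2 gives $o(\sqrt n)$. Under (S), misclassified points lie within distance $O(M/n)$ of the true edges.

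Theorem~\ref{fail} shows that (S) cannot be widened much. For a disc on a flat background, its upper limit is necessary and its lower limit is correct up to a power of $\log\nt$. In particular, if $\nx\asymp\nt^\gamma$ with $\gamma\ne1$, the fit of a disc is strongly consistent exactly when $1<\gamma<2$.

\section{Summary}

The MDL estimator does not need many photons per pixel. On a fine grid, it needs the total number of photons to be large compared with the length of the edges in pixels. For curved edges, high counts per pixel are in fact harmful, since pixels that straddle an edge are then fitted as extra regions.

Three questions remain open. We do not treat the logarithmic window between (D) and (S), and the exponent $20$ is not optimized. At irregular points, such as oblique corners, we do not rule out extra regions; Theorem~\ref{local} only confines them to shrinking neighborhoods of those points. Finally, the results are asymptotic and, like the earlier theorem, concern the global minimizer of (\ref{mdl}). They do not cover the greedy search used in practice.

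\appendix
\section{Statistical Consistency}\label{app}

The following assumptions hold throughout.

\begin{assumption}
All coordinates of all $\mu^{(k)}_h$ lie in $[C_d,C_u]\subset(0,\infty)$.
\end{assumption}
\begin{assumption}
The rate vectors on the two sides of each arc of $\Gamma_k$ differ in at least one band.
\end{assumption}
\begin{assumption}
Each $f_k$ differs from $f_{k+1}$ on a set of positive area, and $\min_k(\nu_k-\nu_{k-1})>\epsilon_\nu$.
\end{assumption}

Positive constants $c,C$ do not depend on $n$ and may change from line to line. Statements about the data hold almost surely for all large $n$. Error terms are uniform over the intervals, segmentations and rectangles involved. Lengths, areas and integrals are measured in pixels unless stated otherwise, but fixed compact sets and convergence in measure refer to $\Omega$.

Given an interval $I$, let $\lambda=|I|/M^2$ and let $\bar f$ be the average of the true images over $I$. For the intervals allowed in (\ref{mdl}), $\lambda\asymp1/r$. The count $y_w(S)$ of a set $S$ during $I$ has mean $\lambda\int_S\bar f_w$, and we write $y(S)=\sum_wy_w(S)$. For rate vectors $\mu,\mu'$ put
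\[
\Phi(\mu)=\sum_w(\mu_w\log\mu_w-\mu_w),\quad
\kl(\mu,\mu')=\sum_w\Bigl(\mu_w\log\frac{\mu_w}{\mu'_w}-\mu_w+\mu'_w\Bigr),\quad
d(\mu,\mu')=\min(1,|\mu-\mu'|^2).
\]
Let $s=\lceil\log^3n\rceil$, and call a set of pixels \emph{tiny} if it fits in a square of side $6s$. Several estimates need only the following weakening of (S):
\begin{equation}
r\ge\log^{20}n,\qquad M=O(n).\tag{S$'$}
\end{equation}

\begin{proposition}\label{counts}
If $M=O(n)$, then for all intervals, bands and pixel rectangles $S$,
\[
|y_w(S)-Ey_w(S)|\le C\bigl(\sqrt{Ey_w(S)\log n}+\log n\bigr).
\]
\end{proposition}
\begin{proof}
There are polynomially many choices. Apply Bernstein's inequality for Poisson variables and the Borel--Cantelli lemma.
\end{proof}

The next bound will show that a chance cluster of photons never pays for a region of its own.

\begin{proposition}\label{tiny}
Assume {\rm(S$'$)} and fix $C_0>0$. For every interval and every tiny $A$ with $y(A)\ge1$,
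\[
y(A)\log\bigl(C_0r\,y(A)\bigr)\le\log\nx+0.45\log n .
\]
\end{proposition}
\begin{proof}
Let $T$ and $M'$ be powers of two, and treat together all $n\in(T/2,T]$ with $M\in(M'/2,M']$. Each tiny set lies in one of $O(M'^2)$ fixed subsquares of $\Omega$, whose side is a fraction $O(\log^3T/M')$ of that of $\Omega$. The count of such a square in the first $T$ frames of all $K+1$ sequences is Poisson, with mean at most some $\rho\asymp(\log^6n)/r$. It is at least $x$ with probability at most $(e\rho/x)^x$, and $x\log(x/e\rho)$ increases for $x\ge1$. So, outside an event of probability $O(T^{-0.01})$, every $x=y(A)\ge1$ satisfies
\[
x\log(x/e\rho)\le\log\nx+0.01\log n=\log r+1.01\log n.
\]
These probabilities are summable over $T$ and the $O(\log T)$ values of $M'$.

Now $\log(1/e\rho)$ is at least both $\frac12\log r$ and $(14-o(1))\log\log n$. Hence $x\le2+(1.01/14+o(1))\log n/\log\log n$. It follows that
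\[
x\log(C_0rx)-x\log(x/e\rho)=(6+o(1))\,x\log\log n\le(0.433+o(1))\log n.\qedhere
\]
\end{proof}

The next two propositions concern an aligned image $f_k$ with true segmentation $R^o$. If a segmentation $R$ refines $R^o$, let $\kappa(R)$ and $b(R)$ be its numbers of additional regions and additional cut edges.

\begin{proposition}\label{kraft}
For every $\kappa\ge0$, the sum of $3^{-0.99b(R)}$ over refinements with $\kappa(R)=\kappa$ is at most $C(C\nx)^\kappa$.
\end{proposition}
\begin{proof}
Let $\mathcal G^o\subset\mathcal G$ be the plane graphs formed by $\partial\Omega$ and the cut edges of $R^o$ and $R$. Their bounded faces are the regions. Each edge of $\mathcal G$ separates two faces, so it lies on a cycle.

We grow $\mathcal G^o$ into $\mathcal G$ by an ear decomposition. Choose a missing edge, touching the current graph whenever possible, and a cycle of $\mathcal G$ through it. If the cycle has at most one vertex in the current graph, add all of it. Otherwise add the part that contains the chosen edge and runs between consecutive such vertices. By Euler's formula, each piece creates one face unless it joins two components.

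Once a piece disjoint from the current graph has been added, no joins occur, because the current graph then always consists of whole components of $\mathcal G$ and at most one connected part of another. Thus the number of joins is less than the number of components of $\mathcal G^o$, which is fixed. If there is a join, new edges connect two of those components, and so $b(R)\ge cM$.

Each piece is a self-avoiding path or cycle. A self-avoiding path cannot turn the same way three times running, so every three steps after the first allow at most $25$ choices. Since $25^{1/3}<3^{0.98}$, the sum of $3^{-0.98\,\rm length}$ over all possible pieces is at most $C\nx$. The pieces determine $R$. The required sum is therefore at most $(C\nx)^\kappa[1+(C\nx)^C3^{-0.01cM}]$, and the bracket is bounded.
\end{proof}

\begin{proposition}\label{refine}
Assume {\rm(D)}, and that $M$ takes $O(\log T)$ values for $T/2<n\le T$. For all refinements $R$ of $R^o$, all $u$ constant on the regions of $R$, and all $I\subset J_k$ with $|I|\ge\epsilon_\nu n/2$,
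\begin{equation}\label{gain}
\ell_I(u)-\ell_I(f_k)\le\beta b(R)+\kappa(R)\bigl(\log\nx+\tfrac14\log n\bigr)+C\log\log n .
\end{equation}
If $f_k$ is constant and $R=R^o$, this holds with no condition on $M$.
\end{proposition}
\begin{proof}
Fix a power of two $T$, a band, and a pixel set $A$ inside one true region. Its counts in the frames of the $k$th sequence are i.i.d.\ Poisson, with mean $\rho$ say. Let $\bar\xi_I$ be their average over $I$, and put $D(I)=|I|\kl(\bar\xi_I,\rho)$. This is the largest gain in log-likelihood of a constant rate over the true one, so it is subadditive in $I$.

Chernoff's bound gives $\Pr(D(I)>x)\le2e^{-x}$, whence $Ee^{0.999D(I)}\le2000$. Running averages form a reverse martingale and $\kl$ is convex. Doob's inequality therefore gives
\[
\Pr\Bigl(\max_{t_0\le t\le1.001t_0}D((0,t])>x\Bigr)\le2000e^{-0.998x}.
\]
Covering $[1,T]$ by $O(\log T)$ such ranges yields $E\exp(0.99\max_{t\le T}D((0,t]))\le C\log T$.

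Every subinterval of $(0,T]$ of length at least $\epsilon_\nu T/4$ can be split at one of $O(1)$ fixed times, and the frames on the two sides of a fixed time are independent. Let $D^*(A)$ be the sum over bands of the maximum of $D$ over these subintervals. Then $Ee^{0.99D^*(A)}\le(\log T)^C$, and the $D^*(A)$ are independent for disjoint sets $A$.

Consider one grid. By Markov's inequality and Proposition~\ref{kraft}, the probability that some refinement has
\[
\sum_{A\in R}D^*(A)>\beta b(R)+\kappa(R)\bigl(\log\nx+\tfrac14\log(T/2)\bigr)+C_1\log\log T
\]
is at most
\[
(\log T)^{C-0.99C_1}\sum_{\kappa\ge0}\bigl[(\log T)^C\nx^{0.01}T^{-0.24}\bigr]^\kappa .
\]
As $\nx\le T$, this is $O(\log^{-3}T)$ for large $C_1$. Sum over the grids and over $T$, and apply the Borel--Cantelli lemma. The last assertion involves only $D^*(\Omega)$, which does not depend on the grid.
\end{proof}

We now show that in the sparse regime the noise is negligible compared with the perimeter. For $\phi$ defined on pixels with values in $\mathbb R^{\nw}$, let
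\[
Z(\phi)=\sum_{i,w}\phi_w(i)\bigl(y_w(i)-Ey_w(i)\bigr).
\]

\begin{lemma}\label{noise}
Assume {\rm(S$'$)} and fix $C_0>0$. If $\phi$ is constant on the regions of a segmentation $R$ and $-C_0\le\phi_w\le C_0\log n$, then
\[
Z(\phi)\le o\bigl(B(R)+|\operatorname{supp}\phi|^{1/2}\bigr)+\sum_{A\in R\ \rm tiny}y(A)\bigl(C_0+\max_w\phi_w(A)\bigr).
\]
\end{lemma}
\begin{proof}
Write $B=B(R)$. Quarter the grid repeatedly, so that cells of level $j$ have sides $t_j=\lfloor M2^{-j}\rfloor$ or $t_j+1$. Stop at the last level with $t_j\ge s$, where the sides are at most $2s$.

Call a cell $q$ of level $j$ \emph{calm} if it has fewer than $t_j/2$ cut edges inside. In that case more than half of its rows and columns are uncut, and they all lie in one region $H_q$. Put $\phi_q=\phi(H_q)$ for calm cells and $\phi_q=0$ for the others. We write $\phi$ as the sum of its value $\phi_q$ at level $0$, the increments $\phi_q-\phi_{q^+}$ from parents $q^+$ to children $q$, and a remainder $\phi-\phi_q$ on the last cells.

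By Proposition~\ref{counts}, level $0$ contributes $o(M)$. It contributes nothing unless $|\operatorname{supp}\phi|\ge M^2/2$.

If the parent of a level $j$ cell $q$ has fewer than $t_j/2$ cut edges, then both cells are calm and an uncut row of the parent passes through $q$. Thus $\phi_q=\phi_{q^+}$. So at most $8B/t_j$ increments of level $j$ are nonzero. By Proposition~\ref{counts}, the increments contribute at most
\[
C\log n\sum_j\frac{B}{t_j}\Bigl(t_j\sqrt{\frac{\log n}{r}}+\log n\Bigr)=O(B/\log n).
\]

Each last cell $q$ holds $O(\log n)$ photons and has expected count $O(s^2/r)$. Let $q^*$ be the union of $q$ and the at most eight cells around it. Only $O(B/s)$ cells have $s/2$ or more cut edges in $q^*$, and their remainders contribute $O(B\log^2n/s)=o(B)$.

Any other last cell $q$ is calm, and each row or column of cells in $q^*$ contains an uncut pixel row or column of $q^*$. These lines lie in $H_q$ and, together with $\partial\Omega$, enclose $q$. Every other region that meets $q$ is therefore contained in $q^*$ and is tiny. The observed counts in these remainders contribute at most the sum in the statement. The expected counts matter only in the at most $B$ cells that contain a cut edge, and contribute $O(Bs^2\log n/r)=o(B)$.
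\end{proof}

For a pixel set $U$, let $B_R(U)$ count the cut edges between pixels of $U$. Let $\ell_I(u;U)$ be the part of $\ell_I(u)$ that comes from $U$, and put $\cL(u;U)=\ell_I(u;U)-\lambda\int_U\Phi(\bar f)$.

\begin{lemma}\label{lik}
Assume {\rm(S$'$)}. Let $|I|>\epsilon_\nu n$, and let $Q$ be a pixel rectangle with sides $O(L)$, where $L\ge\log^{10}n$. If $u$ is the maximum likelihood image for a segmentation $R$, then
\begin{equation}\label{up}
\cL(u;Q)\le-c\lambda\int_Qd(u,\bar f)+\sum_{A\in R,\,A\subset Q}\pi(A)+o(B_R(Q)+L).
\end{equation}
Suppose that $v$ has values in a fixed compact subset of $(0,\infty)^{\nw}$, and is constant on each of $O(L/s)$ connected pieces of $Q$ separated by $O(L)$ edges. Then
\begin{equation}\label{low}
\cL(v;Q)\ge-C\lambda\int_Q|v-\bar f|^2-o(L).
\end{equation}
\end{lemma}
\begin{proof}
Put $\tilde u_w=\max(u_w,e^{-2}C_d)$. Then $-C\le\log\tilde u_w\le C\log n$, and pointwise
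\begin{equation}\label{point}
\sum_w(\bar f_w\log\tilde u_w-u_w)\le\Phi(\bar f)-c\,d(u,\bar f).
\end{equation}
Indeed, the deficit of a truncated coordinate is at least $C_d$, and that of any other is at least $(\sqrt{u_w}-\bar f_w^{1/2})^2$. Hence $\cL(u;Q)\le-c\lambda\int_Qd(u,\bar f)+Z(1_Q\log\tilde u)$.

Apply Lemma~\ref{noise} to the segmentation made of the components of the sets $A\cap Q$ and of the complement of $Q$. It has at most $B_R(Q)+O(L)$ cut edges, and the components of the complement are not tiny. A tiny piece that is not a whole region of $R$ lies within $6s$ of $\partial Q$. This strip holds $O(sL/r+\log n)$ photons, so such pieces contribute $o(L)$. A tiny region $A\in R$ with $y(A)\ge1$ has $\tilde u_w(A)\le Cr\,y(A)$. So Proposition~\ref{tiny} gives, for any fixed $C$ and every tiny $A\in R$,
\begin{equation}\label{paid}
y(A)\bigl(C+\max_w\log\tilde u_w(A)\bigr)\le\pi(A)-0.04\log n .
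\end{equation}
This proves (\ref{up}).

Next, $\cL(v;Q)=-\lambda\int_Q\kl(\bar f,v)-Z(-1_Q\log v)$. Each tiny piece holds $O(\log n)$ photons, so Lemma~\ref{noise} gives (\ref{low}).
\end{proof}

To build competing models we need a pixel version of a true image, whose index $k$ we drop. For a horizontal or vertical chord $\sigma$ of an axis-parallel rectangle $Q$, let $\chi(\sigma)$ be the number of its points in $\Gamma$. Put $\chi^*(\sigma)=\chi(\sigma)$ if $\chi(\sigma)\ge2$ or $\sigma$ ends on $\partial\Omega$, and $\chi^*(\sigma)=0$ otherwise. Let $P(Q)$ and $P^*(Q)$ be the integrals of $\chi$ and $\chi^*$ over the chords of both directions.

Thus $P(Q)$ is the vertical plus the horizontal variation of $\Gamma$ in $Q$. Since $\Gamma$ is a finite union of Lipschitz graphs, $P(Q)=O(\operatorname{diam}Q)$. For the whole field it equals $p_kM$, where the constant $p_k$ is positive unless $f_k$ is constant. A \emph{line} of a pixel rectangle is one of its rows or columns.

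\begin{lemma}\label{digit}
Let $Q$ be a pixel rectangle with sides between $L\ge s$ and $CL$. There is a labeling $g:Q\to\{1,\dots,m\}$ that agrees with the true labels outside $O(sL)$ pixels and has the following properties on every subrectangle. It has $O(L/s)$ connected pieces and changes across at most $P(Q)$ edges. At most $P^*(Q)$ of the changes occur on lines that carry two or more changes or end on $\partial\Omega$.
\end{lemma}
\begin{proof}
Cut $Q$ into horizontal and vertical strips of widths between $s$ and $2s$, which intersect in blocks. In each strip, the integer-valued function $\chi$ attains its essential infimum on a set of chords of positive measure. Choose one such chord inside each horizontal strip. Then choose one inside each vertical strip, avoiding the finitely many points where the horizontal choices meet $\Gamma$. Give each block the true label at the crossing of its two chords.

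Only $O(L/s)$ blocks meet $\Gamma$, which gives the agreement. Along a line, $g$ changes at most $\chi(\sigma)$ times, where $\sigma$ is the chord of its strip. For each direction $\chi^*$ is a nondecreasing function of $\chi$, so summing over the lines gives both bounds on the changes. These bounds pass to subrectangles. Finally, the number of pieces is at most one more than the number of adjacent pairs of blocks with different labels, which is $O(L/s)$.
\end{proof}

Regularity enters the local analysis through the following fact.

\begin{lemma}\label{reg}
Let $F\subset\Omega$ be a compact set of regular points. Uniformly over rectangles $Q$ that meet $F$ and have $\operatorname{diam}Q/M\to0$, we have $P^*(Q)=o(\operatorname{diam}Q)$, and the true regions that meet $Q$ eventually have pairwise different rates.
\end{lemma}
\begin{proof}
Fix $z\in F$ and $\eta>0$, and consider the horizontal chords of a rectangle in a small neighborhood of $z$. The arcs with a horizontal tangent at $z$ have slope at most $\eta$ there. They contribute at most $2\eta\operatorname{diam}Q$ to the integral of $\chi$. The rest of $\Gamma$ near $z$ meets each horizontal chord at most once, and is empty if $z$ is on the left or right side of $\Omega$. So $\chi^*$ is at most twice the number of crossings with arcs of the first kind. Vertical chords are treated in the same way. A small neighborhood of $z$ meets only regions whose closures contain $z$. Compactness of $F$ makes both conclusions uniform.
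\end{proof}

We next locate the change points roughly. Let $\hat\tau_{(k)}$ be the endpoint of a fitted interval nearest to $\tau_k$, and let $\delta=\max_k|\hat\tau_{(k)}-\tau_k|$.

\begin{lemma}\label{rough}
Under {\rm(S)}, $\delta=O(M)$. Under {\rm(D)}, $\delta=o(n)$ if the images are aligned or $M\to\infty$.
\end{lemma}
\begin{proof}
Let $\Psi(f)$ be the average of $\Phi(f)$ over $\Omega$, and let $\bar f_j$ be the mean image on the fitted interval $I_j$. Since $\Phi$ is strongly convex on $[C_d,C_u]^{\nw}$,
\[
\Delta:=\sum_k|J_k|\Psi(f_k)-\sum_j|I_j|\Psi(\bar f_j)\ge c\sum_{j,k}|I_j\cap J_k|\,\|f_k-\bar f_j\|^2_{L^2(\Omega)}\ge c\min(\delta,\epsilon_\nu n).
\]
For the last step, note that some $I_j$ contains $\min(\delta,\lfloor\epsilon_\nu n\rfloor)$ frames of each of two consecutive true images.

Under (S), compare the fit with the model that has the true change points, the labelings of Lemma~\ref{digit} on the whole field, and the true rates. Its region terms are $O(M\log n/s)=o(M)$, and the integral term in (\ref{low}) is $O(sM/r)=o(M)$. Applying (\ref{up}) to the fit gives
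\begin{equation}\label{total}
\Delta+(\beta-o(1))\sum_jB(R_j)\le\beta M\sum_kp_k+o(M).
\end{equation}
As $M=o(n)$, it follows that $\delta=O(M)$.

Under (D), Proposition~\ref{counts} shows that $y_w(i)/\lambda$ is uniformly within $o(1)$ of the average of $\bar f_w$ over pixel $i$. Maximizing pixel by pixel and using Jensen's inequality, we get $\ell_{I_j}(u_j)\le|I_j|\Psi(\bar f_j)+o(n)$. The model with the true change points and one region per pixel has penalty $O(\nx\log n)=o(n)$ and log-likelihood $\sum_k|J_k|\Psi(f_k)+o(n)$. Hence $\Delta=o(n)$.
\end{proof}

We say that the fitted intervals between $\hat\tau_{(k-1)}$ and $\hat\tau_{(k)}$ \emph{belong} to $f_k$. There is at least one, and each satisfies $\|\bar f-f_k\|_\infty=O(\delta/n)$.

\begin{lemma}\label{dense}
Assume {\rm(D)}, and that the images are aligned or $M\to\infty$. On an interval that belongs to $f_k$, the fitted image $u$ is uniformly within $o(1)$ of the pixel averages of $f_k$. If $f_k$ is aligned, the fitted segmentation refines the true one.
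\end{lemma}
\begin{proof}
Make a pixel $i$ into a region of its own, with rates $(y_w(i)/\lambda)_w$. Its former region breaks into at most four parts, so the penalty rises by $O(\log n)$. Optimality gives $\kl((y_w(i)/\lambda)_w,u(i))\le C\log n/\lambda\to0$. Proposition~\ref{counts} and Lemma~\ref{rough} now give the first claim. In the aligned case, adjacent pixels of different true regions therefore have different fitted rates. Since fitted regions are connected, each lies in one true region.
\end{proof}

\begin{lemma}\label{principal}
Assume {\rm(S)}, and let $(R,u)$ be the fit on an interval that belongs to $f_k$. Then $B(R)=(p_k+o(1))M$. For each true region $G_h$ there is a region $H_h\in R$ with
\[
|G_h\setminus H_h|=o(M^2),\qquad|u(H_h)-\mu_h|^2=o(r/M).
\]
If $f_k$ is not constant, exactly one fitted interval belongs to it.
\end{lemma}
\begin{proof}
Note that $r/M=M/n\to0$ and $\|\bar f-f_k\|_\infty=O(r/M)$. On this interval alone, replace the fit by the labeling of Lemma~\ref{digit} with the true rates. The integral term in (\ref{low}) is $O(sM/r+r)=o(M)$, so
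\begin{equation}\label{global}
(\beta-o(1))B(R)+c\lambda\int d(u,\bar f)\le\beta p_kM+o(M).
\end{equation}
In particular $u\to f_k$ in measure.

This convergence alone implies that, for every compact $F\subset\Omega\setminus\Gamma_k$,
\begin{equation}\label{lsc}
\#\{\text{cut edges disjoint from }F\}\ge(p_k-o(1))M.
\end{equation}
To see this, pass from any subsequence to one along which $u\to f_k$ almost everywhere. Almost every chord $\sigma$ of $\Omega$ crosses $\Gamma_k$ transversally at $\chi(\sigma)$ points. At each of them $f_k$ jumps, so eventually $u$ jumps nearby and away from $F$. Fatou's lemma gives (\ref{lsc}).

Together, (\ref{global}) and (\ref{lsc}) give $B(R)=(p_k+o(1))M$ and $\int d(u,\bar f)=o(rM)$. They also show that any fixed closed square in $G_h$ meets only $o(M)$ cut edges. The uncut lines of such a square lie in one fitted region, which thus covers all but a fraction $o(1)$ of it. Overlapping squares give the same region. Since $G_h$ is open and connected, a single region $H_h$ covers all but $o(M^2)$ of $G_h$. Restricting $\int d(u,\bar f)$ to $G_h\cap H_h$ gives the bound on its rate.

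The last assertion follows on inserting the values of $B(R_j)$ in (\ref{total}).
\end{proof}

We call the $H_h$ \emph{principal} regions; they are not yet known to be distinct. A global comparison cannot exclude further regions, because its error $o(M)$ may far exceed the cost $O(\log n)$ of a region. The next theorem excludes them by descending to squares of side about $r$.

\begin{theorem}\label{local}
In the setting of Lemma~\ref{principal}, let $F\subset\Omega$ be a compact set of regular points of $f_k$. Every pixel $x$ that meets $F$ lies in $H_h$ for some $h$ such that $G_h$ is within $Cr$ pixels of $x$.
\end{theorem}
\begin{proof}
Let $Q_t$ be the set of pixels within distance $t$ of $x$ in the maximum norm. Put
\[
X=\bigcup_h(G_h\setminus H_h),\qquad\omega(L)=|X\cap Q_L|/L^2 .
\]
Let $L_*=\lceil C_2r\rceil$, where the constant $C_2\ge1$ is chosen in Step~3. Since $|X|=o(M^2)$ and $r=o(M)$, we can choose $L_0=2^aL_*$, with an integer $a\ge1$, such that
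\[
L_0=o(M),\qquad|X|=o(L_0^2),\qquad L_0\ge M/\sqrt{\log n}.
\]
We treat $L=L_0/2,L_0/4,\dots,L_*$ in turn, under the induction hypothesis $B_R(Q_{2L})\le L\log n$. It holds at the start because $B(R)=O(M)$. All errors are uniform in $x$ and $L$, and $\theta$ stands for a quantity of the form $C\omega(2L)+o(1)$.

\emph{Step 1: a local competitor.} Take the labeling $g$ of Lemma~\ref{digit} on $Q_{2L}$, and let $B_g$ count its changes. Call a pixel $i$ \emph{mismatched} if $i\notin H_{g(i)}$. There are at most $4\omega(2L)L^2+O(sL)$ such pixels. By averaging, there is an integer $t\in[L,2L)$ such that:
\begin{itemize}
\item at most $\theta L$ pixels at distance $t$ or $t+1$ from $x$ are mismatched;
\item $g$ changes across $O(1)$ edges between $Q_t$ and its complement;
\item $R$ has $O(\log n)$ cut edges between pixels at distance $t+1$.
\end{itemize}
Write $Q=Q_t$. Reassign each $i\in Q$ to $H_{g(i)}$, with rate $v(i)=u(H_{g(i)})$, and split the resulting classes into connected components. The new segmentation has at most $B_g(Q)$ cut edges inside $Q$ and at most $\theta L$ on its border. Its other cut edges are unchanged.

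The regions contained in $Q$ disappear. If $A\in R$ meets $Q$, every component of $A\setminus Q$ contains a pixel at distance $t+1$, so there are $O(\log n)$ such components in all. Each new or altered region contains one of these components or a piece of $g$. The new region terms therefore total $O((L/s+\log n)\log n)=o(L)$.

By Lemma~\ref{principal}, $\lambda\int_Q|v-\bar f|^2=O(sL/r)+o(L^2/M)=o(L)$. Optimality and Lemma~\ref{lik} now give
\[
(\beta-o(1))B_R(Q)+c\lambda\int_Qd(u,\bar f)\le\beta B_g(Q)+\theta L .
\]
So $B_R(Q)=O(L)$, which supplies the induction hypothesis for $L/2$. It also gives
\begin{equation}\label{excess}
\beta\bigl(B_R(Q)-B_g(Q)\bigr)+c\lambda\int_Qd(u,\bar f)\le\theta L .
\end{equation}

\emph{Step 2: rows and columns.} Discard a line of $Q$ if $g$ changes on it at least twice, or if $g$ changes on it and it ends on $\partial\Omega$. Discard it also if the pixel at an end not on $\partial\Omega$ is mismatched. By Lemmas~\ref{digit} and~\ref{reg}, at most $\theta L$ lines are discarded, and they carry at most $\theta L$ changes of $g$.

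On a retained line, $R$ has at least as many cuts as $g$ has changes. Indeed, if $g$ changes once, the two end pixels lie in principal regions whose rates have different limits, by Lemma~\ref{reg}. Call a retained line \emph{clean} if the two numbers are equal. Every line has an end off $\partial\Omega$, because $L=o(M)$. A clean line is therefore covered by regions $H_h$ for which $G_h$ meets $Q_{2L}$.

Let $Y$ be the number of lines of $Q$ that are not clean. Summing over lines in (\ref{excess}) gives
\begin{equation}\label{lines}
Y+\lambda\int_Qd(u,\bar f)\le\theta L .
\end{equation}

\emph{Step 3: iteration.} A point of $X$ on a clean line lies in $H_h\cap G_{h'}$, where $h\ne h'$ and both $G_h$ and $G_{h'}$ meet $Q_{2L}$. By Lemma~\ref{reg}, $d(u,\bar f)\ge c$ there. At most $Y^2$ pixels of $Q$ lie on no clean line. Hence $|X\cap Q|\le Y^2+C\int_Qd(u,\bar f)$, and (\ref{lines}) yields
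\[
\omega(L)\le C_1\omega(2L)^2+C_1\frac rL\,\omega(2L)+o(1),
\]
with $C_1\ge1$ independent of $C_2$. Take $C_2=4C_1$. Then $\omega(L)\le\frac12\omega(2L)+o(1)$ as long as $\omega(2L)\le1/C_2$. Since $\omega(L_0)=o(1)$, induction gives $\omega(L)=o(1)$ uniformly over the scales. At $L=L_*$, (\ref{lines}) gives $Y=o(r)$.

A path from $x$ to distance $Y$ visits more than $Y$ lines of $Q$. So a connected pixel set that contains $x$ and avoids the clean lines lies in $Q_Y$. If $x$ is in a principal region, that region has diameter at least $cM$ and must meet a clean line. The conclusion then follows from Step~2.

\emph{Step 4: merging.} Suppose instead that $x$ is in no principal region. Let $V$ be the component containing $x$ of the union of the nonprincipal regions. Then $V\subset Q_Y$. Let $b$ be the number of edges between $V$ and its complement. Each row and each column that meets $V$ contains such an edge. Thus $|V|\le b^2$, and $\lambda|V|\le\lambda(2Y+1)b=o(b)$.

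Some principal region $H$ shares at least $b/m^{(k)}$ edges with $V$. Merge all of $V$ into $H$, keeping the rate $u(H)$. The penalty falls by at least
\[
\beta\bigl(B_R(V)+b/m^{(k)}\bigr)+\sum_{A\subset V}\pi(A)-\tfrac12\nw\log2 .
\]
By (\ref{point}), the log-likelihood falls by at most $C\lambda|V|+Z(\phi)$, where $\phi=1_V(\log\tilde u-\log u(H))$.

Apply Lemma~\ref{noise} to the segmentation formed by the regions in $V$ and the components of the complement of $V$. Each of these components contains a principal region, so none is tiny. With (\ref{paid}), the fall in log-likelihood is at most
\[
o\bigl(B_R(V)+b\bigr)+\sum_{A\subset V}\pi(A)-0.04\log n .
\]
The merger therefore lowers (\ref{mdl}), a contradiction.
\end{proof}

Before completing the proof of consistency, we show that restrictions on the resolution are needed.

\begin{theorem}\label{fail}
In each of the following cases, the probability that the fit converges is zero.
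\begin{enumerate}
\item[(a)] {\rm(D)} holds and some arc of some $\Gamma_k$ is not straight. If also $M\to\infty$, the number of fitted regions tends to infinity almost surely.
\item[(b)] Some $f_k$ is not constant and $M\ge C_*n$ infinitely often, where $C_*$ depends only on the true model.
\item[(c)] Some $\Gamma_k$ has a circle inside $(0,1)^2$ as a connected component, and $\limsup M/n>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) If $M$ is constant along a subsequence, unions of pixels cannot converge to a region with a curved edge. So let $M\to\infty$. The tangent of the arc varies continuously and is not constant, so its slope $\alpha$ is irrational at some interior point $z$.

Take a grid point next to $z$ as origin. In any window of a fixed number of pixels, the arc is within $o(1)$ of a line with slope $\alpha$ and bounded intercept $\zeta_n$. The share of pixel $(i_1,i_2)$ below that line is a continuous function of $\alpha i_1-i_2+\zeta_n$ that runs from $0$ to $1$. The numbers $\alpha i_1-i_2$ are dense in $\mathbb R$. Hence, for any $\eta>0$, the shares in a large enough window are $\eta$-dense in $[0,1]$. The pixel averages of $f_k$ thus become dense in the segment between two different rate vectors. By Lemma~\ref{dense}, the number of different fitted rates tends to infinity.

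(b) Let $2a$ be the smallest fraction of $\Omega$ covered by a region of $f_k$. If the fit converges, its $k$th segmentation $R$ eventually has at least two regions, all with at least $aM^2$ pixels. Then $B(R)\ge\sqrt aM$. For if $B(R)<M$, the uncut lines lie in one region and leave at most $B(R)^2$ pixels to the others.

Merge all the regions and refit the rate. The penalty falls by at least $\beta\sqrt aM-C$. The log-likelihood falls by at most $\log(1/a)$ per photon, hence by at most $Cn$. This contradicts optimality when $M\ge C_*n$ with $C_*$ large.

(c) By (b), we may pass to a subsequence on which $M/n$ has a finite positive limit. Then (S$'$) holds. If the fit converges, then on its $k$th interval $\bar f\to f_k$ uniformly and $u\to f_k$ in measure. By (\ref{up}) and (\ref{lsc}),
\[
\pen_I(R)-\cL(u;\Omega)\ge\beta p_kM-o(M).
\]
Modify $f_k$ by giving the top cap of the disc, of small height $\eta$ in $\Omega$, to the surrounding region. This lowers $p_k$ by $2\eta$ and changes the image on a fraction $O(\eta^{3/2})$ of $\Omega$. Lemma~\ref{digit} and (\ref{low}), applied to the modified image, give a competitor for which the same quantity is at most $\beta(p_k-2\eta)M+Cn\eta^{3/2}+o(n)$. For small $\eta$ this contradicts optimality.
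\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] All images are regular, and $\nt\log^{20}\nt\le\nx=o(\nt^2)$.
\item[(b)] All images are aligned, $\nx=o(\nt/\log\nt)$, and $M$ takes $O(\log T)$ values for $T/2<n\le T$.
\end{enumerate}
Then the minimizer of (\ref{mdl}) is strongly consistent in the sense of Section~\ref{sec:cons}. Moreover,
\[
\max_k|\hat\tau_k-\tau_k|=O(\log n)\ \text{ almost surely},\qquad\max_k|\hat\tau_k-\tau_k|=O_P(1).
\]
In case (a), $\hat R^{(k)}_h\triangle G^{(k)}_h$ lies, up to a null set, within distance $O(M/n)$ of $\Gamma_k$ in $\Omega$. In case (b), the regions are eventually exact. Without the condition on the number of values of $M$, the conclusions for (b) hold in probability.
\end{theorem}
\begin{proof}
\emph{Step 1: the fitted images.} In case (a), apply Theorem~\ref{local} with $F=\Omega$ on each fitted interval. Every fitted region $H$ is principal, and lies within $Cr$ of the union of those $G_h$ with $H_h=H$. These $G_h$ have equal rates, so by regularity they are at distance at least $cM$ from one another. Since $H$ is connected and meets each of them, there is only one. Thus the interval has exactly $m^{(k)}$ regions, with the stated accuracy. In case (b), Lemma~\ref{dense} applies.

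In both cases, the fitted images that belong to $f_k$ are bounded away from $0$ and $\infty$. They converge to $f_k$ uniformly outside a null set and a deterministic set $\mathcal T_n\subset\Omega$ whose area tends to zero. In case (a) we take for $\mathcal T_n$ the points within $\sqrt{M/n}$ of $\bigcup_k\Gamma_k$, and in case (b) the empty set.

For any such image $u$ and any interval $U$ of frames, with counts taken during $U$,
\begin{equation}\label{approx}
|\ell_U(u)-\ell_U(f_k)|\le o(1)\bigl(y(\Omega)+|U|\bigr)+Cy(\mathcal T_n)=o(|U|+\log n).
\end{equation}
For the last equality, choose $a_n\to\infty$ such that $e^{a_n}$ times the area of $\mathcal T_n$ stays bounded. Then $Ee^{a_ny(\mathcal T_n)}\le e^{C|U|}$. By Markov's inequality and the Borel--Cantelli lemma, $a_ny(\mathcal T_n)\le C|U|+4\log n$ for all $U$. Proposition~\ref{counts} handles $y(\Omega)$.

\emph{Step 2: two competitors.} Call $f_k$ \emph{overfitted} if several fitted intervals belong to it, or if one of them has more than $m^{(k)}$ regions. In case (a), Step~1 and Lemma~\ref{principal} show that an overfitted image is constant and that its fitted segmentations are trivial. So in both cases the segmentations $R_j$ of an overfitted image refine the true one, and (\ref{gain}) holds on each $I_j\cap J_k$.

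For an overfitted image, let $v_k=f_k$ with its true segmentation $R^o$. For any other image, let $v_k$ be its single fitted image with its fitted segmentation. The first competitor uses the $v_k$ with the change points $\tau_k$, and the second uses them with the change points $\hat\tau_{(k)}$. Both satisfy the constraint on lengths.

When a region of area $a$ is split into $l$ parts, the product of their areas is at least $a/l\ge2^{1-l}a$. Hence
\[
\pen_I(R)\ge\pen_I(R^o)+\beta b(R)+\kappa(R)\bigl(\log\nx+\tfrac12\log n-C\bigr).
\]
Each removed change point saves a further $\log n$. For an overfitted image, compare the saving in penalty with the loss (\ref{gain}) on the sets $I_j\cap J_k$. In either competitor, the saving exceeds the loss by at least $\frac15\log n$. For any other image there is no loss on $I_j\cap J_k$, and the penalty changes by $O(\delta/n)=o(1)$.

\emph{Step 3: the remaining frames.} It remains to consider the sets $U_k$ of frames between $\tau_k$ and $\hat\tau_{(k)}$. On $U_k$ the true image $f$ is one of $f_k$ and $f_{k+1}$. The fit uses there an image $u$ that approximates the other one, $f'$, while the first competitor uses an image $v$ that approximates $f$. Optimality and Step~2 give
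\begin{equation}\label{walk}
\sum_k\bigl[\ell_{U_k}(u)-\ell_{U_k}(v)\bigr]\ge-o(1).
\end{equation}
For a fixed interval $U$ on which $f$ is the true image,
\[
E\exp\tfrac12\bigl[\ell_U(f')-\ell_U(f)\bigr]=\exp\Bigl(-\tfrac12|U|\,\|\sqrt{f'}-\sqrt f\|^2_{L^2(\Omega)}\Bigr).
\]
By the Borel--Cantelli lemma, $\ell_U(f')-\ell_U(f)\le-c|U|+8\log n$ for all such $U$. With (\ref{approx}) and (\ref{walk}), this gives $\delta=O(\log n)$.

On each $U_k$, the fit and the second competitor approximate the same true image. By (\ref{approx}), their log-likelihoods there differ by $o(\log n)$. If any image were overfitted, the second competitor would thus lower (\ref{mdl}) by $(\frac15-o(1))\log n$. So none is overfitted. This proves all the almost sure assertions.

\emph{Step 4: bounds in probability.} Fix a small $\eta>0$ and a neighborhood $\mathcal T$ of $\bigcup_k\Gamma_k$ of small area. By the inequality in (\ref{approx}), the $k$th term of (\ref{walk}) is eventually at most the sum over $t\in U_k$ of
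\[
\ell_{\{t\}}(f')-\ell_{\{t\}}(f)+\eta\bigl(y(\Omega)+1\bigr)+Cy(\mathcal T),
\]
with counts taken in frame $t$. On each side of $\tau_k$ these variables are i.i.d., their law does not depend on $n$, and their mean is negative if $\eta$ and $\mathcal T$ are small enough. Their partial sums, counted away from $\tau_k$, are random walks that have finite suprema and tend to $-\infty$. Hence (\ref{walk}) forces $\max_k|U_k|=O_P(1)$.

Finally, every sequence of values of $n$ has a subsequence with at most one term in each range $(T/2,T]$. Along it, the condition on $M$ in (b) holds automatically. The subsequence criterion for convergence in probability gives the last assertion.
\end{proof}

\end{document}
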